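\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sign}{\operatorname{sign}}

\title[A sharp rate for the gradient method]{A sharp convergence rate for the gradient method in convex mean-field type drift control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines the worst-case convergence rate of Pfeiffer's gradient method with exact line search, when the state is a Brownian motion with a drift controlled in the unit ball of $\R^n$ and the cost is a smooth convex function of the final distribution. If the linearized cost at the solution is not constant, the error after $\ell$ iterations is $O(1/(\ell\log^2\ell))$. For suitable initial distributions, a cost built from two expectations attains this order, with an explicit constant. If the linearized cost is allowed to be constant, the classical bound $O(1/\ell)$ cannot be improved by any prescribed factor tending to zero. Linear convergence can also fail for polynomial moment costs. The upper bound rests on a sharp logarithmic stability estimate for the linearized problem.
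\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

In a mean-field type control problem, the cost depends nonlinearly on the distribution of the state. Pfeiffer \cite{Pfe} proposed a gradient method for such problems, which is the Frank-Wolfe algorithm on the closure of the set of reachable distributions. Each iteration requires one Hamilton-Jacobi-Bellman (HJB) equation, one Fokker-Planck equation, and a line search. He proved that the iterates have a stationary limit point, without giving a rate \cite[Theorem 3.2]{Pfe}. He observed linear convergence in four test cases, three of which have the dynamics $\mathrm{d}X_t=u_t\dd t+\mathrm{d}W_t$, $|u_t|\leq 1$. We ask which rate can be guaranteed for these dynamics when the cost is convex.

The classical bound for the Frank-Wolfe algorithm is $O(1/\ell)$, see \cite{YYP} for a recent version in mean-field control. Lavigne and Pfeiffer \cite{LP} obtained linear convergence for potential mean-field games, using a strongly convex running cost which is absent here. Dunn \cite{Dun} showed that faster rates follow from the growth of the linearized cost around its minimizer: any uniform growth gives $o(1/\ell)$ and quadratic growth gives a linear rate. We refer to \cite{KAP,Pok} for later developments. For bang-bang problems, this growth is usually derived from an assumption on the set where the adjoint variable is small, see for example \cite{KW}. Lower bounds are known on polytopes \cite{CC}, on Euclidean balls \cite{HDZ}, and on $\ell_p$-balls \cite{HRP}. They do not apply here, since the feasible set is imposed by the dynamics and only the cost can be chosen.

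\paragraph{Description of the results}

We consider a Brownian motion in $\R^n$, started at $0$, with a drift controlled in the unit ball. The cost $\chi$ is convex and smooth in the sense of Assumptions \ref{hypConvex} and \ref{hypSmooth}. If the derivative of $\chi$ at the solution is a non-constant function of $x$, we prove that the error is $O(1/(\ell\log^2\ell))$ for every initial distribution (Theorem \ref{theoRate}). This is optimal. For the cost
\begin{equation*}
\E\big[(|X_T|-1)_+\big]+\tfrac12\big(\E[X_T]\big)^2
\end{equation*}
and a non-empty open set of initial distributions, the error is equivalent to $\kappa^2/(2\ell\log^2\ell)$, with an explicit $\kappa>0$ (Theorem \ref{theoSharp}). Without the condition on the derivative, nothing better than $O(1/\ell)$ can be guaranteed (Theorem \ref{theoDegenerate}). Finally, for the cost $\E[X_T^p]+\frac12(\E[X_T])^2$ with $p\geq 8$ even, and for suitable initial distributions, the error is of exact order $\ell^{-(p+2)/(p-4)}$ (Theorem \ref{theoPolynomial}).

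The main step is a stability estimate for standard control problems (Theorem \ref{theoStability}). For \emph{every} non-constant continuous terminal cost with polynomial growth, an $\eta$-optimal final distribution lies within Wasserstein distance $C/\log(1/\eta)$ of the optimal one. No assumption on the adjoint variable is needed. The example above explains the logarithm. During the last $1/\log(1/\eta)$ units of time, a trajectory located well inside $(-1,1)$ is very unlikely to leave this interval, so that its control can be changed almost for free.

The proof is a quantitative unique continuation argument for the gradient of the value function. It uses Poon's frequency function \cite{Poo} and a subdivision scheme modelled on the one of Logunov and Malinnikova \cite{LM} for elliptic equations. Wang and Zhang \cite{WZ} recently reduced the parabolic frequency on cubes of the same size as ours, for heat equations with bounded potentials. Their observation estimate holds at a single time and its exponent contains the power $3/2$ of the frequency bound. We only need a space-time estimate, but we need a bounded drift and the power $1$. Qualitative unique continuation was used in \cite{CCLR} to study the convexity of the value with respect to the terminal cost, for smooth Hamiltonians.

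\paragraph{Structure of the article}

The setting is fixed in the next subsection. Section \ref{section2} contains the stability estimate and section \ref{section3} the upper bound. The three lower bounds are proved in section \ref{section4}.

\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

We write $\langle\phi,m\rangle=\int\phi\dd m$. The Wasserstein distance $d_1(m,m')$ is the supremum of $\langle\psi,m'-m\rangle$ over the $1$-Lipschitz functions $\psi$. The centered Gaussian density with covariance $tI$ is $G_t$, and $P_tf=G_t*f$. Measures are identified with their densities. The letters $C$ and $c$ stand for positive constants which may change from line to line. Unless otherwise stated, they depend on $n$, $T$, and the cost. We write $f\sim g$ if $f/g\to1$ and $f\asymp g$ if $cg\leq f\leq Cg$.

\paragraph{Controlled SDE}

Let $T>0$, let $W$ be a standard Brownian motion in $\R^n$, and let $U$ be the closed Euclidean unit ball. A control is a $U$-valued process $u$ which is progressively measurable for the filtration of $W$. We set
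\begin{equation*}
X_t^u=\int_0^t u_r\dd r+W_t
\end{equation*}
and denote by $m_t^u$ the distribution of $X^u_t$. A feedback is a Borel map $\alpha:(0,\infty)\times\R^n\to U$, whose first argument is the \emph{remaining} time. The equation $\mathrm{d}X_t=\alpha(T-t,X_t)\dd t+\mathrm{d}W_t$ has a unique strong solution \cite{Ver}. A feedback therefore defines a control, and we write $m_t^\alpha$ for the distribution of $X_t$ when $X_0=0$.

Let $\RR$ be the $d_1$-closure of the set of all $m_T^u$. It is convex and compact \cite[Lemmas 2.1 and 2.2]{Pfe}. Since $|X_T^u-W_T|\leq T$, its diameter is at most $2T$, and $m\mapsto\langle\phi,m\rangle$ is continuous on $\RR$ for every continuous $\phi$ with polynomial growth.

\paragraph{Formulation of the problem}

The problem is
\begin{equation*}\tag{$P$}\label{eqP}
\min_{m\in\RR}\ \chi(m),
\end{equation*}
under the following two assumptions.

\begin{hyp}\label{hypConvex}
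The function $\chi:\RR\to\R$ is convex and $d_1$-continuous. For each $m\in\RR$ there is a continuous function $D\chi(m)=D\chi(m,\cdot)$ with polynomial growth such that, for all $m'\in\RR$ and as $\theta\downarrow0$,
\begin{equation*}
\chi\big((1-\theta)m+\theta m'\big)=\chi(m)+\theta\langle D\chi(m),m'-m\rangle+o(\theta).
\end{equation*}
\end{hyp}

\begin{hyp}\label{hypSmooth}
There is $K\geq0$ such that, for all $m,m'\in\RR$,
\begin{equation*}
\langle D\chi(m')-D\chi(m),m'-m\rangle\leq K d_1(m,m')^2.
\end{equation*}
\end{hyp}

Apart from convexity, these conditions follow from those of \cite[Theorem 3.2]{Pfe}. Integrating along a segment, we obtain
\begin{equation}\label{eqTaylor}
0\leq\chi(m')-\chi(m)-\langle D\chi(m),m'-m\rangle\leq\tfrac K2 d_1(m,m')^2.
\end{equation}

\section{Analysis of the linearized problem}\label{section2}

In this section, $\phi:\R^n\to\R$ is continuous and non-constant, with $|\phi(x)|\leq C(1+|x|)^p$. We study the problem
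\begin{equation*}\tag{$P(\phi)$}
\min_{m\in\RR}\ \langle\phi,m\rangle.
\end{equation*}

\subsection{Technical results}

\paragraph{Estimates on the distribution of the state}

The first lemma collects classical consequences of Duhamel's formula.

\begin{lemma}\label{lemmaDuhamel}
\emph{(i)} For $\lambda>1$ and $T_0>0$, there is $C=C(n,\lambda,T_0)$ such that $m_t^u\leq CG_{\lambda t}$ for all controls $u$ and all $t\in(0,T_0]$.

\emph{(ii)} Let $u$ be a control, $\alpha$ a feedback, and $f(t)=\E|u_t-\alpha(T-t,X_t^u)|$. Then, with $C=C(T)$,
\begin{equation*}
\int_0^T\|m_t^u-m_t^\alpha\|_{L^1}\dd t\leq C\int_0^T\sqrt{T-t}\,f(t)\dd t,\qquad
d_1(m_T^u,m_T^\alpha)\leq C\int_0^Tf(t)\dd t.
\end{equation*}
\end{lemma}

\begin{proof}
For a Lipschitz function $\psi$, It\^o's formula gives
\begin{equation}\label{eqDuhamel}
\langle\psi,m_t^u\rangle=P_t\psi(0)+\int_0^t\E\big[u_r\cdot\nabla P_{t-r}\psi(X_r^u)\big]\dd r.
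\end{equation}
Since $G_t+\sqrt t\,|\nabla G_t|\leq CG_{\lambda t}$, we deduce the inequality between measures
\begin{equation*}
m_t^u\leq CG_{\lambda t}+C\int_0^t(t-r)^{-1/2}\,G_{\lambda(t-r)}*m_r^u\dd r.
\end{equation*}
We substitute it repeatedly into itself. The $k$-th convolution power of $t^{-1/2}$ on $(0,\infty)$ is $\pi^{k/2}t^{k/2-1}/\Gamma(k/2)$. Thus the resulting series is a bounded multiple of $G_{\lambda t}$ and the mass of the remainder tends to $0$. This proves (i).

Set $\delta(t)=\|m_t^u-m_t^\alpha\|_{L^1}$. Subtracting \eqref{eqDuhamel} for the two controls, we find
\begin{equation*}
|\langle\psi,m_t^u-m_t^\alpha\rangle|\leq\int_0^t\|\nabla P_{t-r}\psi\|_\infty\big(f(r)+\delta(r)\big)\dd r.
\end{equation*}
We have $\|\nabla P_t\psi\|_\infty\leq t^{-1/2}\|\psi\|_\infty$, so the same iteration yields $\delta(t)\leq C\int_0^t(t-r)^{-1/2}f(r)\dd r$. The first estimate of (ii) follows by integration in $t$. The second one is then obtained by taking $\psi$ $1$-Lipschitz.
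\end{proof}

\paragraph{The value function}

Let $V(s,x)=\inf_u\E[\phi(x+X_s^u)]$, for $s\geq0$. We recall some standard facts. The equation
\begin{equation}\label{eqMild}
V(s,\cdot)=P_s\phi-\int_0^sP_{s-r}|\nabla V(r,\cdot)|\dd r
\end{equation}
has a unique solution with $|V|+\sqrt s\,|\nabla V|\leq C(1+|x|)^p$ on bounded time intervals, by Picard iteration. By the interior $L^q$ and Schauder estimates \cite{Lie}, it is a classical solution of the HJB equation $\partial_sV=\frac12\Delta V-|\nabla V|$ for $s>0$. It\^o's formula shows that it is the value function and that the feedback
\begin{equation*}
\alpha=-\nabla V/|\nabla V|\qquad(\alpha=0\text{ where }\nabla V=0)
\end{equation*}
is optimal. More precisely, setting $m_\phi=m_T^\alpha$, we have for every control $u$
\begin{equation}\label{eqVerif}
\langle\phi,m_T^u-m_\phi\rangle=\E\int_0^T\big(|\nabla V|+u_t\cdot\nabla V\big)\dd t\geq\frac12\,\E\int_0^T|\nabla V|\,|u_t-\alpha|^2\dd t,
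\end{equation}
where $\nabla V$ and $\alpha$ are evaluated at $(T-t,X_t^u)$.

Choose $i$ such that $\phi$ is non-constant on some line parallel to the $i$-th axis, and set $w=\partial_{x_i}V$. The functions $\partial_sw$, $\nabla w$, and $\nabla^2w$ are locally in $L^q$ for all $q<\infty$. Away from $s=0$, their local norms grow polynomially in $x$. Differentiating the HJB equation, we obtain
\begin{equation}\label{eqW}
\partial_sw=\tfrac12\Delta w+\alpha\cdot\nabla w\quad\text{a.e.}
\end{equation}
By the It\^o-Krylov formula \cite[Section 2.10]{Kry}, if $u$ is the control generated by $\alpha$ from $(s,x)$, then
\begin{equation}\label{eqMartingale}
w(s,x)=\E\big[w(s-r,x+X_r^u)\big],\qquad0<r<s.
\end{equation}

\paragraph{The frequency function}

For $z=(s,x)$ and $0<\sigma<\min(s,1/2)$, we define
\begin{equation*}
H(z,\sigma)=P_\sigma\big[w(s-\sigma,\cdot)^2\big](x),\qquad
N(z,\sigma)=\frac{\sigma e^\sigma P_\sigma\big[|\nabla w(s-\sigma,\cdot)|^2\big](x)}{H(z,\sigma)}.
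\end{equation*}
The monotonicity argument below is due to Poon \cite{Poo}.

\begin{lemma}\label{lemmaFrequency}
\emph{(i)} The function $H$ is positive, $N$ is non-decreasing in $\sigma$, and
\begin{equation}\label{eqLogH}
\tfrac14N-1\leq\sigma\,\partial_\sigma\log H\leq2N+1.
\end{equation}

\emph{(ii)} If $|s'-s|\leq\sigma/2$, then $w(s',x')^2\leq C(n)\,e^{4|x'-x|^2/\sigma}H(z,\sigma)$ for all $x'$.

\emph{(iii)} There are $R_0,c_0>0$ such that $\max_{|y|\leq R_0}|w(s,y)|\geq c_0$ for all $s\in(0,T]$.
\end{lemma}

\begin{proof}
We work in $L^2(G_1)$, where $\mathcal A=-\Delta+\xi\cdot\nabla$ is self-adjoint and $(\mathcal Av,v)=\|\nabla v\|^2$. Let $v(\xi)=w(s-\sigma,x+\sqrt\sigma\xi)$ and let a dot denote $\sigma\partial_\sigma$. By \eqref{eqW}, $\dot v=\frac12\mathcal Av+f$ with $|f|\leq\sqrt\sigma|\nabla v|$. Both $\dot v$ and $\mathcal Av$ are locally square integrable in $\sigma$, which justifies the next computation. On an interval where $H=\|v\|^2>0$, set $\nu=\|\nabla v\|^2/H=e^{-\sigma}N$ and $Z=\mathcal Av-\nu v$. Since $(Z,v)=0$,
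\begin{equation*}
\dot H=\nu H+2(f,v),\qquad
\dot\nu H=2(Z,\dot v)=\|Z\|^2+2(Z,f)\geq-\|f\|^2\geq-\sigma\nu H.
\end{equation*}
Hence $N=e^\sigma\nu$ is non-decreasing and $|\dot H/H-\nu|\leq2\sqrt{\sigma\nu}$, which implies \eqref{eqLogH}.

In particular, if $H(z,\sigma_0)>0$, then $H(z,\cdot)$ cannot vanish on $(0,\sigma_0]$. Thus $w(s_0,\cdot)\not\equiv0$ implies $w(s,\cdot)\not\equiv0$ for $s\in[s_0,s_0+1/4)$, and then for all $s\geq s_0$. For small $s$, (iii) follows from the mean value theorem and the choice of $i$, since $V(s,\cdot)\to\phi$ pointwise. Therefore $w(s,\cdot)\not\equiv0$ for all $s>0$, which completes (i). For the remaining values of $s$, (iii) follows by continuity and compactness.

For (ii), we apply \eqref{eqMartingale} at $(s',x')$ with $r=\sigma+s'-s\in[\sigma/2,3\sigma/2]$. Lemma \ref{lemmaDuhamel}, with $\lambda=7/6$ and $T_0=1$, gives $m_r^u\leq CG_{7\sigma/4}$. We conclude by the Cauchy-Schwarz inequality, since
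\begin{equation*}
\int\frac{G_{7\sigma/4}(y-x')^2}{G_\sigma(y-x)}\dd y=C(n)\,e^{4|x'-x|^2/\sigma}.\qedhere
\end{equation*}
\end{proof}

\subsection{Sublevel sets of the gradient}

Let $0<\sigma<1/2$ and $M\geq1$. We call \emph{$(\sigma,M)$-cell} a closed set $Q=J\times B$, where $J\subset(\sigma,\infty)$ is an interval of length $\sigma$ and $B$ is a cube of side $\sqrt{M\sigma}$, such that $N(z,\sigma)\leq M$ for all $z\in Q$. By Lemma \ref{lemmaFrequency}(i),
\begin{equation}\label{eqDoubling}
H(z,\delta\sigma)\geq\delta^{3M}H(z,\sigma),\qquad\forall z\in Q,\ \forall\delta\in(0,1].
\end{equation}

\begin{lemma}\label{lemmaCell}
There are $C,c>0$, depending only on $n$, such that for every $(\sigma,M)$-cell $Q$ and every $\lambda\in\R$,
\begin{equation*}
\big|\big\{z\in Q\,:\,w(z)^2\leq e^{-\lambda M}H(z,\sigma)\big\}\big|\leq Ce^{-c\lambda}|Q|.
\end{equation*}
\end{lemma}

\begin{proof}
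All constants in this proof depend only on $n$. The idea is that the frequency drops near a penalized maximum of $w^2$.

\emph{Step 1:} the penalized maximum. Let $z_0=(s_0,x_0)$ be the center of $Q$ and let $H_0=H(z_0,\sigma)$. For $\delta\leq1/32$, we define on $J\times\R^n$
\begin{equation*}
\Pi(s,x)=\frac{|x-x_0|^2+M|s-s_0|}{4\delta\sigma},\qquad F=w^2e^{-\Pi}.
\end{equation*}
Lemma \ref{lemmaFrequency}(ii) gives $F\leq CH_0e^{-\Pi/2}$, so $F$ attains its maximum at some point $z_*=(s_*,x_*)$. By \eqref{eqDoubling},
\begin{align*}
\delta^{3M}H_0\leq H(z_0,\delta\sigma)&\leq F(z_*)\int e^{\Pi(s_0-\delta\sigma,y)}G_{\delta\sigma}(y-x_0)\dd y\\
&=2^{n/2}e^{M/4}F(z_*).
\end{align*}
Hence $\Pi(z_*)\leq M(C+6\log(1/\delta))$, with $C$ independent of $\delta$. We fix $\delta$ so small that the right-hand side is less than $M/(16\delta)$. Then $|x_*-x_0|<\sqrt{M\sigma}/2$ and $|s_*-s_0|<\sigma/4$. In particular, $z_*\in Q$. By maximality, for all $(s,y)\in J\times\R^n$,
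\begin{equation}\label{eqMax}
w(s,y)^2\leq w(z_*)^2\exp\Big(\frac C\sigma\big[|y-x_*|^2+\sqrt{M\sigma}\,|y-x_*|+M|s-s_*|\big]\Big).
\end{equation}

\emph{Step 2:} a good subcell. Let $A\geq16$ be a large integer; the constants in this step do not depend on it. We cut $J$ into $A^2$ equal intervals and $B$ into $A^n$ equal cubes. The $A^{n+2}$ products, called children of $Q$, are $(\sigma/A^2,M)$-cells. Let $Q_*$ be a child containing $z_*$ and let $z=(s,x)\in Q_*$.

If $0<r\leq e\sigma/A$, then $|s-r-s_*|\leq4\sigma/A$, so that $s-r\in J$. At the point $(s-r,x+\sqrt r\xi)$, the exponent in \eqref{eqMax} is at most $CA^{-1/2}(M+|\xi|^2)$. Integrating against $G_1(\xi)$, we obtain for $A$ large
\begin{equation}\label{eqHUpper}
H(z,r)\leq Ce^{CM/\sqrt A}\,w(z_*)^2,\qquad0<r\leq e\sigma/A.
\end{equation}
On the other hand, $w(z_*)^2\leq Ce^{4nM/A}H(z,\sigma/A)$ by Lemma \ref{lemmaFrequency}(ii). Using Lemma \ref{lemmaFrequency}(i), we find $C_1\geq1$ such that
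\begin{equation*}
N(z,\sigma/A^2)\leq N(z,\sigma/A)\leq4+4\log\frac{H(z,e\sigma/A)}{H(z,\sigma/A)}\leq C_1\Big(1+\frac M{\sqrt A}\Big).
\end{equation*}
We set $M_*=8C_1$, require $A\geq M_*^2$, and consider two cases.
\begin{itemize}
\item If $M\geq M_*$, then $N(\cdot,\sigma/A^2)\leq M/4$ on $Q_*$. Halving the sides of its cube, we divide $Q_*$ into $2^n$ $(\sigma/A^2,M/4)$-cells.
\item If $M<M_*$, then \eqref{eqMax} gives $|w(s,y)|\leq C|w(z_*)|$ for $|s-s_*|\leq\sigma/4$ and $|y-x_*|\leq\sqrt\sigma$. The interior H\"older estimate for \eqref{eqW}, after parabolic rescaling, yields $|w-w(z_*)|\leq CA^{-1/2}|w(z_*)|$ on $Q_*$. For $A$ large, $|w|\geq|w(z_*)|/2$ on $Q_*$, and by \eqref{eqHUpper},
\begin{equation}\label{eqTerminal}
w(z)^2\geq cH(z,\sigma/A^2),\qquad\forall z\in Q_*.
\end{equation}
\end{itemize}
The integer $A=A(n)$ is now fixed.

\emph{Step 3:} iteration. Let $z$ be uniformly distributed in $Q_0=Q$. We construct $(\sigma_j,M_j)$-cells $Q_j\ni z$, where $\sigma_j=\sigma A^{-2j}$ and $M_0=M$. Stage $j$ is called a success if $z\in(Q_j)_*$. Given the past, this has probability $A^{-n-2}$. After a failure, $Q_{j+1}$ is the child containing $z$ and $M_{j+1}=M_j$. After a success with $M_j\geq M_*$, $Q_{j+1}$ is the $(\sigma_{j+1},M_j/4)$-cell containing $z$. After a success with $M_j<M_*$, we stop.

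The construction stops almost surely. Let $\Sigma$ be the sum of the $M_j$ over all stages. By \eqref{eqDoubling} and \eqref{eqTerminal},
\begin{equation*}
w(z)^2\geq cA^{-6\Sigma}H(z,\sigma).
\end{equation*}
Moreover, $\Sigma/M$ is a finite sum $\sum_{k}4^{-k}t_k$ over $k=0,1,\dots$, where each waiting time $t_k$ is geometric with parameter $A^{-n-2}$. Since $\sum_{k\geq0}4^{-k}=4/3$, the convexity of the exponential gives $\E[e^{c\Sigma/M}]\leq\E[e^{4ct_0/3}]$, which is finite for small $c$. The lemma follows from Markov's inequality.
\end{proof}

We can now bound the time that a controlled trajectory spends where $\nabla V$ is small.

\begin{proposition}\label{propOccupation}
There are $C,c>0$ such that for all controls $u$, all $L>0$, and all $\tau_0\in[0,T]$,
\begin{equation*}
\int_{\tau_0}^T\mathbb P\big[\,|\nabla V(s,X^u_{T-s})|\leq e^{-L}\big]\dd s\leq\frac CL\,e^{-c\sqrt{L\tau_0}}.
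\end{equation*}
Moreover, $\nabla V\neq0$ almost everywhere in $(0,T]\times\R^n$.
\end{proposition}

\begin{proof}
\emph{Step 1:} estimate in a box. Let $\tau\in(0,T]$, $R\geq1$, and $D=[\tau/2,\tau]\times[-R,R]^n$. Set $\sigma_1=\tau/(12(1+T))$. By Lemma \ref{lemmaFrequency}(ii)-(iii) and the growth bound on $\nabla V$,
\begin{equation*}
e^{-CR^2/\sigma}\leq H(z,\sigma)\leq e^{CR^2/\tau},\qquad\forall z\in D,\ \forall\sigma\leq e\sigma_1.
\end{equation*}
Integrating \eqref{eqLogH} between $\sigma_1$ and $e\sigma_1$, we get $N(\cdot,\sigma_1)\leq C_2R^2/\tau$ on $D$. Fix an integer $k\geq\max(C_2,6(1+T))$ and set $\sigma=\tau/(2k)$, $M=4R^2/\sigma$. Then $D$ is the union of $k$ $(\sigma,M)$-cells, on which $H(\cdot,\sigma)\geq e^{-CM}$. Lemma \ref{lemmaCell}, with $\lambda=2L/M-C$, gives
\begin{equation}\label{eqBox}
\big|D\cap\{|w|\leq e^{-L}\}\big|\leq C\tau R^ne^{-cL\tau/R^2}.
\end{equation}
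Letting $L\to\infty$, we obtain the last assertion.

\emph{Step 2:} summation. By Lemma \ref{lemmaDuhamel}, $m^u_t\leq CG_{2t}$. For $t\leq T$ and $R\geq1$,
\begin{equation*}
\int_{|x|\geq R-1}G_{2t}^{1+1/n}\dd x\leq Ct^{-1/2}e^{-cR^2},\qquad\int_{\tau/2}^\tau(T-s)^{-1/2}\dd s\leq C\tau.
\end{equation*}
We apply H\"older's inequality and \eqref{eqBox} on each shell $\{R-1\leq|x|_\infty\leq R\}$, $R=1,2,\dots$, and obtain
\begin{equation*}
\int_{\tau/2}^\tau\mathbb P\big[\,|w(s,X^u_{T-s})|\leq e^{-L}\big]\dd s\leq C\tau\sum_{R\geq1}e^{-c(R^2+L\tau/R^2)}\leq C\tau e^{-c\sqrt{L\tau}}.
\end{equation*}
It remains to sum over the values $\tau=2^{-j}T\geq\tau_0$, using $|w|\leq|\nabla V|$ and $\sum_\tau\tau e^{-c\sqrt{L\tau}/2}\leq C/L$.
\end{proof}

\subsection{Stability of the solution}

\begin{theorem}\label{theoStability}
Let $\phi$ be continuous, non-constant, and with polynomial growth. Then $m_\phi$ is the unique solution to $P(\phi)$. There is $C>0$ such that for all $m\in\RR$ and $\eta\in(0,1)$,
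\begin{equation*}
\langle\phi,m-m_\phi\rangle\leq\eta\quad\Longrightarrow\quad d_1(m,m_\phi)\leq\frac C{\log(1/\eta)}.
\end{equation*}
\end{theorem}

\begin{proof}
By density, it suffices to consider $m=m_T^u$ with $\langle\phi,m-m_\phi\rangle\leq2\eta$. Let $L=\frac12\log(1/\eta)$. We use Proposition \ref{propOccupation} with $\tau_0=0$ where $|\nabla V|\leq e^{-L}$. Elsewhere, we use \eqref{eqVerif} and the Cauchy-Schwarz inequality. This gives
\begin{equation*}
\E\int_0^T|u_t-\alpha(T-t,X_t^u)|\dd t\leq\frac CL+\big(4T\eta e^L\big)^{1/2}\leq\frac C{\log(1/\eta)}.
\end{equation*}
The estimate follows from Lemma \ref{lemmaDuhamel}(ii), and uniqueness is obtained as $\eta\to0$.
\end{proof}

\section{Convergence rate of the gradient method}\label{section3}

We recall the continuous-time algorithm of \cite[Section 3.1]{Pfe}. Starting from $m^0\in\RR$, the following operations are performed for $\ell=0,1,\dots$
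\begin{enumerate}
\item Find a solution $\tilde m^{\ell+1}$ to $P(D\chi(m^\ell))$.
\item Evaluate the stopping criterion $\varepsilon_\ell=\langle D\chi(m^\ell),m^\ell-\tilde m^{\ell+1}\rangle$.
\item Take for $m^{\ell+1}$ a minimizer of $\chi$ on the segment $[m^\ell,\tilde m^{\ell+1}]$.
\end{enumerate}
The error is $h_\ell=\chi(m^\ell)-\min_\RR\chi$. By convexity, $0\leq h_\ell\leq\varepsilon_\ell$.

The next theorem requires $D\chi(\bar m)$ to be non-constant at a solution $\bar m$. When $\chi$ is convex and differentiable on all distributions with a finite $p$-th moment, this holds as soon as $\bar m$ does not minimize $\chi$ among them, that is, as soon as the dynamics restrict the optimal value. The passage from a growth estimate to a rate follows the principle of \cite{Dun}.

\begin{theorem}\label{theoRate}
Let Assumptions \ref{hypConvex} and \ref{hypSmooth} hold, and let $\bar m$ be a solution to \eqref{eqP} such that $D\chi(\bar m)$ is not constant. Then $\bar m$ is the only solution. There is $C>0$, independent of $m^0$, such that for all $\ell\geq2$,
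\begin{equation*}
h_\ell\leq\frac C{\ell\log^2\ell},\qquad\min_{k\leq\ell}\varepsilon_k\leq\frac C{\ell\log^2\ell},\qquad\chi(\tilde m^{\ell+1})-\chi(\bar m)\leq\frac C{\log^2\ell}.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1:} the classical estimate. Let $D_\ell=d_1(m^\ell,\tilde m^{\ell+1})\leq2T$ and $m_\theta=(1-\theta)m^\ell+\theta\tilde m^{\ell+1}$. By \eqref{eqTaylor}, for all $\theta\in[0,1]$,
\begin{equation}\label{eqDescent}
h_{\ell+1}\leq\chi(m_\theta)-\chi(\bar m)\leq h_\ell-\theta\varepsilon_\ell+\tfrac K2\theta^2D_\ell^2.
\end{equation}
Taking $\theta=2/(\ell+2)$ and using $h_\ell\leq\varepsilon_\ell$, we get $(\ell+1)(\ell+2)h_{\ell+1}\leq\ell(\ell+1)h_\ell+2KD_\ell^2$. Hence
\begin{equation}\label{eqSum}
\ell(\ell+1)h_\ell\leq2K\sum_{k<\ell}D_k^2,
\end{equation}
and in particular $h_\ell\leq C/\ell$. This step does not use the condition on $D\chi(\bar m)$.

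\emph{Step 2:} localization. Let $\phi=D\chi(\bar m)$. By first-order optimality, $\bar m$ solves $P(\phi)$, so $\bar m=m_\phi$. By convexity, $\langle\phi,m-\bar m\rangle\leq\chi(m)-\chi(\bar m)$ on $\RR$. This proves uniqueness and gives $0\leq\langle\phi,m^\ell-\bar m\rangle\leq C/\ell$. Together with \eqref{eqDescent}, it also gives
\begin{equation*}
\theta\langle\phi,\tilde m^{\ell+1}-\bar m\rangle\leq\langle\phi,m_\theta-\bar m\rangle\leq h_\ell+2KT^2\theta^2.
\end{equation*}
With $\theta=\ell^{-1/2}$, we obtain $\langle\phi,\tilde m^{\ell+1}-\bar m\rangle\leq C\ell^{-1/2}$. By Theorem \ref{theoStability},
\begin{equation*}
D_\ell\leq d_1(m^\ell,\bar m)+d_1(\tilde m^{\ell+1},\bar m)\leq C/\log\ell,\qquad\forall\ell\geq2.
\end{equation*}

\emph{Step 3:} conclusion. The first estimate now follows from \eqref{eqSum}, and the third one from \eqref{eqTaylor} applied to $\bar m$ and $\tilde m^{\ell+1}$. For the second one, we sum \eqref{eqDescent} over the iterations $\ell,\dots,2\ell-1$ with $\theta=1/\ell$. This yields $\min_{\ell\leq k<2\ell}\varepsilon_k\leq h_\ell+C/(\ell\log^2\ell)$.
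\end{proof}

\section{Examples of cost functions}\label{section4}

We now take $n=1$, so that the dynamics are those of test cases 1--3 in \cite{Pfe}. The horizon $T$ is arbitrary. The examples extend to any dimension when the costs are applied to the first coordinate, since the value functions then depend on that coordinate only.

\subsection{Costs made of two expectations}

Let $\phi$ be even, convex, non-constant, and with polynomial growth. For $a\in\R$, let $V_a$, $w_a=\partial_xV_a$, $\alpha_a=-\sign w_a$, and $\mu_a$ be the value function, its derivative, the optimal feedback, and the optimal distribution for the terminal cost $\phi(x)+ax$. We set
\begin{equation*}
y(m)=\int x\dd m(x),\quad b(m)=\langle\phi,m-\mu_0\rangle,\quad S(a)=-y(\mu_a),\quad g(a)=b(\mu_a).
\end{equation*}
By Theorem \ref{theoStability}, $b>0$ on $\RR\setminus\{\mu_0\}$. By symmetry and uniqueness, $S$ is odd and $g$ is even. The concave function $a\mapsto\min_\RR(b+ay)=g(a)-aS(a)$ is non-positive, vanishes at $0$, and has the supergradient $-S(a)$. Therefore, for $a>0$,
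\begin{equation}\label{eqEnvelope}
S(a)\geq0,\qquad g(a)=aS(a)-\int_0^aS(a')\dd a'.
\end{equation}

The function $V_0(s,\cdot)$ is even and convex. By Proposition \ref{propOccupation}, it follows that $\alpha_0(s,x)=-\sign x$ almost everywhere in $(0,T]\times\R$. The corresponding process has the continuous and positive density \cite[Section 6.5]{KS}
\begin{equation*}
\rho_t(x)=G_t(|x|+t)+e^{-2|x|}\int_{|x|}^\infty G_t(\xi-t)\dd\xi,\qquad t>0.
\end{equation*}
To compute $S$ near $0$, we introduce $q(s,x)=P_s\phi'(x)$ and $\Delta_a=\alpha_0-\alpha_a$.

\begin{lemma}\label{lemmaPerturbation}
For $a\in(0,1)$, we have on $(0,T]\times\R$
\begin{equation}\label{eqSandwich}
q(s,x-s)\leq w_a(s,x)-a\leq q(s,x+s),
\end{equation}
and $\Delta_a$ vanishes outside the set $\{|w_0|\leq Ca\}$. Moreover,
\begin{equation}\label{eqS}
\Big|S(a)-\int_0^T\!\!\int_\R\Delta_a\,\rho_{T-s}\dd x\dd s\Big|\leq C\int_0^T\!\!\int_\R\sqrt s\,|\Delta_a|\,\rho_{T-s}\dd x\dd s.
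\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the endpoint of the optimal trajectory started from $(s,x)$; it has a density. The function $h\mapsto\E[\phi(Y+h)+a(Y+h)]-V_a(s,x+h)$ is non-negative and vanishes at $0$. Hence, for all $a\geq0$,
\begin{equation}\label{eqRepresentation}
w_a(s,x)=a+\E[\phi'(Y)].
\end{equation}
Since $|Y-x-W_s|\leq s$ and $\phi'$ is non-decreasing, \eqref{eqSandwich} follows. By \eqref{eqMild},
\begin{equation*}
|w_a-w_0|(s,\cdot)\leq a+\int_0^s|\nabla G_{s-r}|*|w_a-w_0|(r,\cdot)\dd r.
\end{equation*}
We iterate as in Lemma \ref{lemmaDuhamel}. The remainder tends to $0$ because $w_a-w_0$ has polynomial growth. Thus $|w_a-w_0|\leq Ca$, which gives the second claim. Finally, the mean of the state is the integral of its expected drift, so
\begin{equation*}
S(a)=y(\mu_0)-y(\mu_a)=\int_0^T\Big(\langle\Delta_a(s,\cdot),\rho_{T-s}\rangle+\langle\alpha_a(s,\cdot),\rho_{T-s}-m_{T-s}^{\alpha_a}\rangle\Big)\dd s.
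\end{equation*}
We obtain \eqref{eqS} from Lemma \ref{lemmaDuhamel}(ii), applied to the control generated by $\alpha_0$ and to the feedback $\alpha_a$.
\end{proof}

Up to an additive constant, all our examples have the form
\begin{equation}\label{eqCost}
\chi(m)=\omega\big(b(m)\big)+\tfrac12y(m)^2,
\end{equation}
where $\omega$ is convex and non-decreasing, with a Lipschitz derivative. They belong to the class of \cite[Section 4.1]{Pfe}, and $\mu_0$ is a minimizer. We have $D\chi(m,x)=\omega'(b(m))\phi(x)+y(m)x$. In each example, $\phi$ is Lipschitz or $\omega$ is linear. Hence Assumptions \ref{hypConvex} and \ref{hypSmooth} hold, and so does \cite[Assumption 3.1]{Pfe}.

We write $b_\ell=b(m^\ell)$ and $k_\ell=\omega'(b_\ell)$. When $k_\ell>0$, we set $a_\ell=|y(m^\ell)|/k_\ell$. The next lemma describes one iteration.

\begin{lemma}\label{lemmaIteration}
Let $(a,b,k)=(a_\ell,b_\ell,k_\ell)$, with $a>0$ and $0<k\leq1$. Assume that
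\begin{equation*}
a^+:=\frac{b-g(a)}{S(a)+ka}\in\big(0,S(a)\big).
\end{equation*}
Then $\tilde m^{\ell+1}=\mu_{\pm a}$, and the stepsize $\theta$ and the next iterate satisfy
\begin{equation*}
\theta=\frac{ka+k_{\ell+1}a^+}{S(a)+ka},\qquad b_{\ell+1}=b-\theta\big(b-g(a)\big),\qquad k_{\ell+1}\leq k.
\end{equation*}
If $k_{\ell+1}>0$, then $a_{\ell+1}=a^+$.
\end{lemma}

\begin{proof}
By symmetry, we may assume that $y(m^\ell)=ka$. Then $D\chi(m^\ell,x)=k(\phi(x)+ax)$, so $\tilde m^{\ell+1}=\mu_a$. Along the segment, the two expectations are $b_\theta=b-\theta(b-g(a))\leq b$ and $y_\theta=ka-\theta(S(a)+ka)$. The cost is strictly convex in $\theta$, with derivative
\begin{equation*}
-\big(S(a)+ka\big)\big(y_\theta+\omega'(b_\theta)a^+\big).
\end{equation*}
This is negative at $0$ and positive at $1$. The optimal stepsize therefore satisfies $y_\theta=-k_{\ell+1}a^+$, and all claims follow.
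\end{proof}

\subsection{Distance to a target interval}

In this subsection and the next one,
\begin{equation*}
\phi(x)=(|x|-1)_+,\qquad\kappa=\int_0^1(1-x)^2\rho_T(x)\dd x>0.
\end{equation*}

\begin{lemma}\label{lemmaLog}
As $a\downarrow0$, $S(a)\sim\kappa/\log(1/a)$ and $g(a)=o(aS(a))$.
\end{lemma}

\begin{proof}
Let $L=\log(1/a)$ and $\Lambda\geq1$. For small $a$, $\Delta_a$ vanishes outside $\{|w_0|\leq e^{-L/2}\}$. By Proposition \ref{propOccupation},
\begin{equation}\label{eqTail}
L\int_{\Lambda/L}^T\int_\R|\Delta_a|\,\rho_{T-s}\dd x\dd s\leq Ce^{-c\sqrt\Lambda}.
\end{equation}
The times $s\leq\Lambda/L$ contribute $O((\Lambda/L)^{3/2})$ to the right-hand side of \eqref{eqS}. Since $\Lambda$ is arbitrary, this right-hand side is $o(1/L)$.

Fix $\zeta>0$ and $x\neq0$, and let $s=\zeta/L$. We have $q(s,x)=\mathbb P[x+W_s>1]-\mathbb P[x+W_s<-1]$. By the usual Gaussian tail estimates,
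\begin{equation*}
q(s,x\pm s)=\sign(x)\exp\Big(-L\Big[\frac{(1-|x|)_+^2}{2\zeta}+o(1)\Big]\Big).
\end{equation*}
We compare this quantity with $a=e^{-L}$ in \eqref{eqSandwich}. If $x<0$ and $2\zeta<(1-|x|)_+^2$, then $\sign w_a(s,x)-\sign x$ tends to $2$. If $x>0$ or $2\zeta>(1-|x|)_+^2$, it tends to $0$. Dominated convergence on $\{\zeta\leq\Lambda\}$, together with \eqref{eqTail}, gives
\begin{equation*}
L\int_0^T\!\!\int_\R\Delta_a\,\rho_{T-s}\dd x\dd s\longrightarrow2\int_{-1}^0\frac{(1-|x|)^2}2\,\rho_T(x)\dd x=\kappa.
\end{equation*}
This proves the first claim. It implies $\int_0^aS\sim aS(a)$, so the second claim follows from \eqref{eqEnvelope}.
\end{proof}

Since $\langle\phi,\mu_a-\mu_0\rangle\leq aT$ and $d_1(\mu_a,\mu_0)\geq S(a)$, the lemma shows that the modulus in Theorem \ref{theoStability} is optimal. The next theorem shows that the three estimates of Theorem \ref{theoRate} are optimal too.

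\begin{theorem}\label{theoSharp}
Consider the cost
\begin{equation*}
\chi(m)=\int_\R(|x|-1)_+\dd m(x)+\frac12\Big(\int_\R x\dd m(x)\Big)^2.
\end{equation*}
It satisfies the hypotheses of Theorem \ref{theoRate}, with $\bar m=\mu_0$. There is a relatively open set $\mathcal O\subset\RR$ such that for all $m^0\in\mathcal O$,
\begin{equation*}
h_\ell\sim\frac{\kappa^2}{2\ell\log^2\ell},\qquad\varepsilon_\ell\sim\frac{\kappa^2}{\ell\log^2\ell},\qquad\chi(\tilde m^{\ell+1})-\chi(\bar m)\sim\frac{\kappa^2}{2\log^2\ell}.
\end{equation*}
For each $m\in\RR$ with non-zero mean, $\mathcal O$ contains $(1-\lambda)\bar m+\lambda m$ for all sufficiently small $\lambda>0$.
\end{theorem}

\begin{proof}
The cost is \eqref{eqCost} with $\omega(b)=b$, and $D\chi(\mu_0)=\phi$ is not constant.

\emph{Step 1:} an invariant region. We allow a general $\omega$ in this step. For $\eta\in(0,1)$, let
\begin{equation*}
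\mathcal T=\Big\{(a,b)\,:\,0<b<\eta,\quad b^2<a<\frac3\kappa\,b\log\frac1b\Big\}.
\end{equation*}
Write $\Lambda=\log(1/b)$. The following estimates hold as $b\to0$, uniformly for $(a,b)\in\mathcal T$ and $k\in(0,1]$. First, $(1-o(1))\Lambda\leq\log(1/a)\leq2\Lambda$. By Lemma \ref{lemmaLog}, $S(a)\asymp1/\Lambda$, so that $a=o(S(a))$ and $g(a)=o(b)$. Consequently,
\begin{equation}\label{eqAPlus}
a^+=(1+o(1))\,\frac b\kappa\log\frac1a,\qquad(1-o(1))\frac{b\Lambda}\kappa\leq a^+\leq(2+o(1))\frac{b\Lambda}\kappa.
\end{equation}
Thus Lemma \ref{lemmaIteration} applies, and $0<\theta\leq k(a+a^+)/S(a)\leq Ckb\Lambda^2$. In particular, $b_{\ell+1}=(1-o(1))b_\ell$. We can therefore fix $\eta$, independently of $\omega$, in such a way that $(a_\ell,b_\ell)\in\mathcal T$ and $0<k_\ell\leq1$ imply
\begin{equation}\label{eqTrap}
(a^+,b_{\ell+1})\in\mathcal T,\qquad0<b_\ell-b_{\ell+1}\leq k_\ell/2.
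\end{equation}

\emph{Step 2:} initialization. From now on, $k_\ell=1$. Let $\mathcal O$ be the open set of all $m\in\RR$ with $(|y(m)|,b(m))\in\mathcal T$. If $y(m)\neq0$, then $b(m)>0$, and $(\lambda|y(m)|,\lambda b(m))\in\mathcal T$ for small $\lambda$. This proves the last assertion of the theorem.

\emph{Step 3:} asymptotics. Let $m^0\in\mathcal O$. By \eqref{eqTrap}, $(a_\ell,b_\ell)\in\mathcal T$ for all $\ell$. Moreover, $b_\ell\leq h_\ell\to0$, and so $b_{\ell+1}\sim b_\ell$. Let $\Lambda_\ell=\log(1/b_\ell)$. The second part of \eqref{eqAPlus} gives $\log(1/a_\ell)\sim\Lambda_\ell$. Lemma \ref{lemmaLog} and the first part of \eqref{eqAPlus} then give
\begin{equation*}
S(a_\ell)\sim\kappa/\Lambda_\ell,\qquad a_\ell\sim a_{\ell+1}\sim b_\ell\Lambda_\ell/\kappa.
\end{equation*}
By Lemma \ref{lemmaIteration}, $b_\ell-b_{\ell+1}\sim2b_\ell^2\Lambda_\ell^2/\kappa^2$. The function $F(b)=1/(b\log^2b)$ satisfies $F'(b)\sim-1/(b^2\log^2b)$ at $0$. Hence $F(b_{\ell+1})-F(b_\ell)\to2/\kappa^2$, and $b_\ell\Lambda_\ell^2\sim\kappa^2/(2\ell)$. It follows that $\Lambda_\ell\sim\log\ell$ and $b_\ell\sim\kappa^2/(2\ell\log^2\ell)$. We conclude with the identities
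\begin{gather*}
h_\ell=b_\ell+\tfrac12a_\ell^2,\qquad\varepsilon_\ell=b_\ell-g(a_\ell)+a_\ell\big(a_\ell+S(a_\ell)\big),\\
\chi(\tilde m^{\ell+1})-\chi(\bar m)=g(a_\ell)+\tfrac12S(a_\ell)^2.\qedhere
\end{gather*}
\end{proof}

\subsection{A derivative vanishing at the solution}

The condition on $D\chi(\bar m)$ cannot be removed from Theorem \ref{theoRate}. Without it, the bound $h_\ell=O(1/\ell)$ given by \eqref{eqSum} is the best possible.

\begin{theorem}\label{theoDegenerate}
Let $(\delta_\ell)$ be a positive sequence tending to $0$. There are a cost of the form \eqref{eqCost}, satisfying Assumptions \ref{hypConvex} and \ref{hypSmooth}, and $m^0\in\RR$ such that $h_\ell\geq\delta_\ell/\ell$ for infinitely many $\ell$.
\end{theorem}

\begin{proof}
Take $m\in\mathcal O$ and set $\bar b=b(m)/2<1$. Choose integers $1\leq\ell_1<\ell_2<\cdots$ with $\delta_{\ell_j}\leq8^{-j}\bar b^2/16$, and define
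\begin{equation*}
c_j=\frac{2^{-j-1}}{\ell_j},\qquad\omega(b)=\frac12\sum_{j\geq1}c_j\big(b-\bar b-2^{-j}\bar b\big)_+^2.
\end{equation*}
The function $\omega$ is convex and non-decreasing, $\omega'$ is $1$-Lipschitz, and $\min_\RR\chi=\chi(\mu_0)=0$. Since $\sum_{i\geq j}c_i\leq2c_j$, we have for $0<r\leq\bar b$ and $j\geq1$
\begin{equation}\label{eqOmega}
0<\omega'(\bar b+r)\leq r,\qquad\omega'(\bar b+r)\leq(r-2^{1-j}\bar b)_++2c_j\bar b.
\end{equation}
Let $m^0$ be the convex combination of $m$ and of its reflection whose mean is $\omega'(2\bar b)y(m)$. Then $(a_0,b_0)=(|y(m)|,b(m))\in\mathcal T$.

Set $r_\ell=b_\ell-\bar b$, so that $r_0=\bar b$. By induction, \eqref{eqTrap} and the first part of \eqref{eqOmega} show that $(a_\ell,b_\ell)\in\mathcal T$ and $0<r_\ell-k_\ell/2\leq r_{\ell+1}<r_\ell$ for all $\ell$. The second part of \eqref{eqOmega} then gives $r_{\ell+1}\geq\min(r_\ell,2^{1-j}\bar b)-c_j\bar b$. Hence $r_\ell\geq(2^{1-j}-\ell c_j)\bar b$. For $\ell=\ell_j$, we obtain $r_{\ell_j}\geq\frac32\,2^{-j}\bar b$, and so
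\begin{equation*}
h_{\ell_j}\geq\omega(b_{\ell_j})\geq\frac{c_j}2\big(2^{-j-1}\bar b\big)^2=\frac{8^{-j}\bar b^2}{16\,\ell_j}\geq\frac{\delta_{\ell_j}}{\ell_j}.\qedhere
\end{equation*}
\end{proof}

\subsection{Polynomial moments}

The function $(|x|-1)_+$ is constant on an interval. The last example shows that a degenerate critical point is enough to prevent linear convergence. Its second step uses an attracting fixed point in a rescaled variable, as Halbey, Roux, and Pokutta \cite{HRP} do on $\ell_p$-balls.

\begin{theorem}\label{theoPolynomial}
Let $p\geq8$ be an even integer and let
\begin{equation*}
\chi(m)=\int_\R x^p\dd m(x)+\frac12\Big(\int_\R x\dd m(x)\Big)^2.
\end{equation*}
For all $m^0$ in a non-empty relatively open subset of $\RR$, we have $h_\ell\asymp\ell^{-(p+2)/(p-4)}$ as $\ell\to\infty$.
\end{theorem}

\begin{proof}
Here $\phi(x)=x^p$ and $\omega(b)=b$. We set $\beta=3/(p-1)<1/2$.

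\emph{Step 1:} behaviour of $S$. Let $x>0$ and $s\leq T$, and consider \eqref{eqRepresentation} with $a=0$. By symmetry and the strong Markov property, the trajectories which hit $0$ contribute nothing. The others are those of a Brownian motion with drift $-1$, killed at $0$. Therefore
\begin{equation*}
w_0(s,x)=p\int_0^\infty\xi^{p-1}e^{x-\xi-s/2}\,G_s(\xi-x)\big(1-e^{-2x\xi/s}\big)\dd\xi.
\end{equation*}
Restricting the integral to $\sqrt s\leq\xi-x\leq2\sqrt s$ and using that $w_0$ is odd, we obtain
\begin{equation*}
|w_0(s,x)|\geq c\,|x|\big(|x|+\sqrt s\big)^{p-2},\qquad\forall x\in\R.
\end{equation*}
For $s\geq T/2$, $\Delta_a$ thus vanishes outside $\{|x|\leq Ca\}$. Since $\rho_t\leq Ct^{-1/2}$, these times contribute $O(a)$ to both integrals in \eqref{eqS}.

For $s\leq T/2$, the density $\rho_{T-s}$ is bounded. We set $r=a^{1/(p-1)}$, $x=r\xi$, and $s=r^2\zeta$. In these variables, $\Delta_a$ vanishes outside the fixed set $\{|\xi|\leq C\min(1,\zeta^{-(p-2)/2})\}$, on which $1+\sqrt\zeta$ is integrable. By homogeneity, $q(s,x\pm s)/a=q(\zeta,\xi\pm r\zeta)$, so \eqref{eqSandwich} gives $w_a(s,x)/a\to1+q(\zeta,\xi)$. The function $q(\zeta,\cdot)$ is odd and strictly increasing. Since $r^3=a^\beta$, dominated convergence in \eqref{eqS} yields
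\begin{equation*}
S(a)\sim\kappa_pa^\beta,\qquad\kappa_p=2\rho_T(0)\,\big|\{(\zeta,\xi):-1<q(\zeta,\xi)<0\}\big|\in(0,\infty).
\end{equation*}
By \eqref{eqEnvelope}, $g(a)\sim\frac\beta{1+\beta}\kappa_pa^{1+\beta}$.

\emph{Step 2:} an invariant region. We define
\begin{equation*}
v_\ell=\frac{\kappa_pa_\ell^{1+\beta}}{b_\ell},\qquad F(v)=v\Big(\frac1v-\frac\beta{1+\beta}\Big)^{1+\beta},\qquad v_*=\frac{1+\beta}{1+2\beta}.
\end{equation*}
Then $F(v_*)=v_*$ and $F'(v_*)=-2\beta\in(-1,0)$. Hence there is a compact interval $I\subset(0,1)$, centered at $v_*$, which $F$ maps into its interior. Let $\gamma=(1-\beta)/(1+\beta)$. If $v_\ell\in I$ and $b_\ell$ is small, Lemma \ref{lemmaIteration} applies. It gives, uniformly as $b_\ell\to0$,
\begin{equation*}
\frac{a_{\ell+1}}{a_\ell}=\frac1{v_\ell}-\frac\beta{1+\beta}+o(1),\qquad\theta\asymp a_\ell^{1-\beta}\asymp b_\ell^\gamma,\qquad b_\ell-b_{\ell+1}\asymp b_\ell^{1+\gamma}.
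\end{equation*}
Thus $v_{\ell+1}=F(v_\ell)+o(1)$, and the region $\{v\in I,\ 0<b<\eta'\}$ is invariant for small $\eta'$. In this region, $b_{\ell+1}^{-\gamma}-b_\ell^{-\gamma}\asymp1$. Since $a_\ell^2=o(b_\ell)$, we obtain $h_\ell\sim b_\ell\asymp\ell^{-1/\gamma}$, where $1/\gamma=(p+2)/(p-4)$.

\emph{Step 3:} initialization. For $m^0=(1-\lambda)\mu_0+\lambda\mu_a$, we have $b_0=\lambda g(a)$ and $v_0=\lambda^\beta\kappa_pS(a)^{1+\beta}/g(a)$. As $a\downarrow0$, $g(a)\to0$ and $S(a)^{1+\beta}/g(a)\to\infty$. For small $a$, we can therefore choose $\lambda\in(0,1)$ such that $v_0=v_*$ and $0<b_0<\eta'$. By continuity, all distributions near this $m^0$ also start in the invariant region.
\end{proof}

\paragraph{Conclusion}

For the dynamics considered here, and for smooth convex costs with a non-constant derivative at the solution, the gradient method reaches $\varepsilon_\ell\leq\varepsilon$ after $O\big(\varepsilon^{-1}\log^{-2}(1/\varepsilon)\big)$ HJB equations, and this order is attained. The linear rate observed in \cite{Pfe} therefore does not follow from convexity and the assumptions made there. Our lower bounds concern the continuous-time method with exact line search and the stated initial distributions. They say nothing about the four particular costs tested in \cite{Pfe}, about other stepsize rules, or about the penalized method of that article.

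\end{document}
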